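# Outperforming Every Convex Regularizer by Plug-and-Play: A 4/3 Law in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) methods built on 1-Lipschitz networks share the convergence and stability guarantees of convex regularization, yet their denoiser need not be a proximal operator. It has been unclear how much accuracy this freedom can buy. In this paper, we show that it buys an unbounded factor, and we find the exact exponent at small noise. We construct linear inverse problems of condition number $\kappa$ on which PnP beats every convex regularizer in mean-squared error by a factor of order $\kappa^{4/3}/(\log\kappa)^{1/3}$, at all sufficiently small noise levels. Conversely, for every injective operator and every finitely supported prior, the factor is at most $28\kappa^{4/3}$ in the small-noise limit. Further, the gap can be nearly closed without giving up convexity. If the data term $\|Hx-y\|^2$ is replaced by $\|H^T(Hx-y)\|^2$, the bound drops to $28(1+\log\kappa)^2$.

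## 1 Introduction

PnP algorithms solve inverse problems by running a proximal method with a learned denoiser in place of the proximal operator (Venkatakrishnan et al., 2013). Lipschitz constraints on the denoiser make the iterations converge (Ryu et al., 2019; Hertrich et al., 2021). Ducotterd et al. (2022) obtained such denoisers from 1-Lipschitz networks with learnable spline activations. They proved that the reconstruction is stable when the denoiser is firmly nonexpansive, and their tuned denoisers all had this property.

Their motivation was the limited expressivity of layerwise-constrained networks. For unrestricted width and depth, this obstacle has since been removed: such networks approximate every 1-Lipschitz map (Goujon, 2026; Murari et al., 2026). The question behind the whole approach remains. Convex regularization is also convergent and stable, so can the best constrained denoiser do substantially better than the best convex regularizer?

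**PnP versus Convex Regularization.** Firmly nonexpansive denoisers are the resolvents of maximal monotone operators, which is the viewpoint of Pesquet et al. (2021) and Bredies et al. (2024). Convex regularizers give only those resolvents that are gradients (Moreau, 1965). The classes coincide for separable denoisers (Nguyen et al., 2018), while common denoisers are not gradients (Reehorst and Schniter, 2019). However, a larger class need not have a smaller optimal error. The Bayes denoiser is itself a gradient, and learned convex regularizers compare favorably with constrained PnP in experiments (Goujon et al., 2023).

The limits of convex regularization have been studied from other angles. Oymak and Hassibi (2016) characterize the small-noise error of a given proximal denoiser. Leong et al. (2022) ask when a likelihood-optimal homogeneous regularizer is convex. Celentano and Montanari (2019) separate symmetric convex penalties from Bayes-optimal message passing, which obeys no nonexpansiveness constraint. None of these results compares the best members of the two stable families.

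**Contribution.** We make this comparison for linear inverse problems with Gaussian noise. Both methods may be tuned to the prior, the operator, and the noise level, with no limit on their complexity.

**1. Separation:** PnP can beat every convex regularizer by a polynomial factor. This happens for every sufficiently large operator with polynomially decaying singular values (Theorem 2).

**2. Sharpness:** For finitely supported priors and small noise, the largest factor is $\kappa^{4/3}$, up to constants and $(\log\kappa)^{1/3}$ (Theorem 3 and Corollary 4).

**3. Remedy:** If the data term is weighted by $(HH^T)^a$ with $a\in[0,1]$, the exponent becomes $4(1-a)/3$. At $a=1$, convex regularization matches PnP up to a squared logarithm for every injective operator.

## 2 Stable Reconstruction Methods

We observe $Y=HX+\sigma Z$. The matrix $H\in\mathbb R^{m\times d}$ is injective, with singular values $s_1\ge\dots\ge s_d>0$ and condition number $\kappa=s_1/s_d$. The signal $X$ has a finitely supported law $\mu$, and $Z$ is an independent standard Gaussian vector.

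We write $\|v\|_Q^2=\langle v,Qv\rangle$ and denote the Frobenius norm by $\|\cdot\|_F$ and the coordinate vectors by $\mathbf e_j$. The letters $c_0,C_0$ stand for positive universal constants that may change between statements.

### 2.1 Two Families of Methods

- **PnP:** Let $D=\frac12(\mathrm{Id}+R)$ with a 1-Lipschitz $R$, that is, let $D$ be firmly nonexpansive. The reconstruction $x_D(y)$ is the fixed point of the contraction
$$x\mapsto D\bigl(x-s_1^{-2}H^T(Hx-y)\bigr).$$
- **Convex Regularization:** For a proper, lower-semicontinuous, convex $g$ and $a\in[0,1]$, let
$$x_{g,a}(y)=\arg\min_x\ \tfrac12\|Hx-y\|^2_{(HH^T)^a}+g(x).$$

The usual data term is $a=0$. Weights of this form appear in fractional Tikhonov regularization (Hochstenbach and Reichel, 2011). The optimal normalized errors are
$$\mathcal E^\sigma_{\rm PnP}=\sigma^{-2}\inf_D\mathbb E\|x_D(Y)-X\|^2,\qquad \mathcal E^\sigma_a=\sigma^{-2}\inf_g\mathbb E\|x_{g,a}(Y)-X\|^2 .$$
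Since proximal operators are firmly nonexpansive, $\mathcal E^\sigma_{\rm PnP}\le\mathcal E^\sigma_0$.

The first infimum does not change if $R$ is restricted to networks with weights of spectral norm at most one and 1-Lipschitz spline activations. Indeed, every 1-Lipschitz map is a locally uniform limit of such networks, even with ReLU activations (Goujon, 2026, Theorem 1). The fixed points then converge for each $y$ and are uniformly Lipschitz in $y$, so the errors converge.

Both methods ignore the component of $y$ that is orthogonal to the range of $H$. After a singular-value decomposition and a rescaling, we may therefore assume in all proofs that
$$H=\operatorname{diag}(s_1,\dots,s_d),\qquad s_d=1,\qquad W:=H^{2a}.$$
We work with $u=Hx$, so that the image error is measured by $\|\cdot\|_{H^{-2}}$. By Minty's theorem (Bauschke and Combettes, 2017), the estimates $\hat u(y)$ of the two families are exactly the solutions of
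$$y-\hat u\in\mathcal A(\hat u)\qquad\text{and}\qquad W(y-\hat u)\in\partial h(\hat u),\tag{1}$$
respectively. Here, $\mathcal A$ is any maximal monotone operator and $h=g\circ H^{-1}$.

### 2.2 The Small-Noise Limit

Let $HX$ take the distinct values $u_i$ with probabilities $p_i>0$. At small noise, an estimator is described by error maps $e_i$ with $\hat u(u_i+\sigma z)\approx u_i+\sigma e_i(z)$. We call a family $(e_i)$ a *rule*. Its risk at $u_i$ is $\mathbb E\|e_i(Z)\|^2_{H^{-2}}$, and its *risk* is the average of these numbers with weights $p_i$.

- A rule is **monotone** if every $e_i$ is firmly nonexpansive and the residuals $r_i=\mathrm{Id}-e_i$ satisfy
$$\langle r_i(z)-r_j(z'),u_i-u_j\rangle\ge0\quad\text{for all }i,j,z,z'.\tag{2}$$
- A rule is **convex** if every $\xi_i=W(\mathrm{Id}-e_i)$ is the gradient of a function $\varphi_i$ such that $\varphi_i$ and $\frac12\|\cdot\|_W^2-\varphi_i$ are convex, and if there are numbers $c_i$ with
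$$\langle \xi_i(z),u_j-u_i\rangle\le c_j-c_i\quad\text{for all }i,j,z.\tag{3}$$

**Proposition 1.** *As $\sigma\to0$, the errors $\mathcal E^\sigma_{\rm PnP}$ and $\mathcal E^\sigma_a$ converge. Their limits $\mathcal E_{\rm PnP}$ and $\mathcal E_a$ are the infima of the risk over monotone rules and over convex rules, respectively.*

The proof is in Appendix A. We define the *gain* $\mathcal G_a(H)$ as the smallest constant such that $\mathcal E_a\le\mathcal G_a(H)\,\mathcal E_{\rm PnP}$ for all finitely supported priors.

## 3 The Gain of Plug-and-Play

### 3.1 Separation

**Theorem 2.** *Let $a\in[0,1]$, $G\ge2$, and an integer $n<d$ satisfy*
$$\sum_{j=1}^n s_j^{-2}\le\frac{s_d^{-2}}{G}\qquad\text{and}\qquad n\ge\kappa^{2a}\sqrt{G\log G}.$$
*Then, there is a finitely supported prior with*
$$\mathcal E_{\rm PnP}\le C_0\,s_d^{-2}/G\qquad\text{and}\qquad\mathcal E_a\ge s_d^{-2}/200 .$$
*In particular, $\mathcal G_a(H)\ge c_0G$.*

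We prove Theorem 2 in Appendix B. Since the prior is fixed, the separation holds at every sufficiently small noise level.

The signals lie on a rippled surface, on which $n$ well-measured coordinates determine one poorly measured coordinate. To remove the noise in the latter, a method must be stiff in the direction in which the surface bends. A monotone field of unit size can have stiffness of order $n$ in one direction at nearly every point, provided that the direction varies. A gradient cannot, because of the maximum principle. A convex regularizer must therefore keep the noise or accept a bias about $n$ times larger.

Take $a=0$ and $H=\operatorname{diag}(\kappa,\dots,\kappa,1)$, and ignore logarithms. PnP then pays $n/\kappa^2$, whereas convex regularization pays $\min(1,n^3/\kappa^2)$. The ratio is largest at $n=\kappa^{2/3}$, where it equals $\kappa^{4/3}$.

### 3.2 A Matching Upper Bound

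**Theorem 3.** *For every injective $H$, every finitely supported prior, and every $a\in[0,1]$,*
$$\mathcal E_a\le28\,(1+a\log\kappa)^2\,\kappa^{4(1-a)/3}\;\mathcal E_{\rm PnP}.$$

The proof, given in Appendix C, builds the regularizer from the optimal transport between the prior and a Gaussian that is inflated in the well-measured directions. It uses PnP only through the fact that $y\mapsto\hat u(y)$ is 1-Lipschitz. This is the stability estimate of Ducotterd et al. (2022, Proposition 4).

**Corollary 4.** *Fix $a\in[0,1)$. For all large $\kappa$, the supremum over operators of condition number $\kappa$ satisfies*
$$c_0\,\frac{\kappa^{4(1-a)/3}}{(\log\kappa)^{1/3}}\le\sup_H\mathcal G_a(H)\le28\,(1+a\log\kappa)^2\,\kappa^{4(1-a)/3}.$$

For the lower bound, take $G=\frac12\kappa^{4(1-a)/3}(\log\kappa)^{-1/3}$ and $n=\lceil\kappa^{2a}\sqrt{G\log G}\rceil$. Then $nG\le\kappa^2$, so Theorem 2 applies to $H=\operatorname{diag}(\kappa,\dots,\kappa,1)$ with $d=n+1$.

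The separation does not require such a tailored operator. If $s_j\asymp j^{-r}$ with $r>0$, the hypotheses of Theorem 2 hold for $a=0$, large $d$, and $G$ a small multiple of $d^{4r/(2r+3)}/\log d$. The planar Radon transform has $r=1/4$ (Natterer, 1986). For its spectral truncations, the gain is thus at least of order $d^{2/7}/\log d$.

### 3.3 Priors That Depend on the Noise Level

The convergence in Proposition 1 is not uniform in the prior, and the limit cannot be dropped from Theorem 3. Outside this limit, PnP can gain even more, as we show in Appendix D.

**Proposition 5.** *For every injective $H$ with $d\ge2$, there are a three-point prior and a noise level $\sigma$ with $\mathcal E_0^\sigma\ge c_0\kappa^2\,\mathcal E^\sigma_{\rm PnP}$.*

## 4 Conclusion

In this paper, we showed that stable PnP can be polynomially more accurate than every convex regularizer. At small noise, the exponent in the condition number is $4/3$. The advantage is tied to the usual data term, since weighting it by $HH^T$ leaves at most a squared logarithm. The upper bound is limited to finitely supported priors in the small-noise limit, and the priors of Theorem 2 are highly oscillatory. It remains to be seen how large the gain is for natural images, and whether the weighted data term also closes the gap at a fixed noise level.

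## Appendix A. Proof of Proposition 1

All maps $\hat u$ in (1) are $\kappa$-Lipschitz, because they are 1-Lipschitz for $\|\cdot\|$ or for $\|\cdot\|_W$. Both families contain $\hat u=\mathrm{Id}$, so the optimal normalized errors are bounded.

**From Estimators to Rules:** Take noise levels $\sigma\to0$ and estimators $\hat u_\sigma$ whose normalized errors tend to the lower limit of the optimal ones. Set
$$e_i^\sigma(z)=\sigma^{-1}\bigl(\hat u_\sigma(u_i+\sigma z)-u_i\bigr).$$
These maps are uniformly Lipschitz and have bounded risks. Along a subsequence, they converge locally uniformly to a rule $(e_i)$, and the risks converge by dominated convergence.

For PnP, firm nonexpansiveness passes to the limit. The monotonicity of $\mathrm{Id}-\hat u_\sigma$ at the points $u_i+\sigma z$ and $u_j+\sigma z'$ yields (2).

For convex regularization, let $\Phi(y)=\min_v\frac12\|v-y\|_W^2+h(v)$. Then $\nabla\Phi=W(\mathrm{Id}-\hat u_\sigma)$, and both $\Phi$ and $\frac12\|\cdot\|_W^2-\Phi$ are convex. The functions $\varphi_i^\sigma(z)=\sigma^{-2}(\Phi(u_i+\sigma z)-\Phi(u_i))$ thus converge, with their gradients, to admissible $\varphi_i$. With $c_i^\sigma=(\Phi(u_i)-\Phi(u_1))/\sigma$, convexity gives
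$$c_j^\sigma-c_i^\sigma\ge\sigma\varphi_i^\sigma(z)+\langle\nabla\varphi_i^\sigma(z),u_j-u_i-\sigma z\rangle .$$
The choice $z=0$ shows that the $c_i^\sigma$ are bounded. A further subsequence yields (3).

**From Rules to Estimators:** Fix $\eta,T>0$. Add $\eta u_i$ to $r_i$ in the monotone case. In the convex case, add $\eta u_i$ to $\xi_i$ and $\eta\|u_i\|^2/2$ to $c_i$. The risk changes by $O(\eta)$, and (2) or (3) now holds with a uniform positive margin for $i\ne j$. Consider the points $v_{i,z}=u_i+\sigma e_i(z)$ with $\|z\|\le T$.

For a monotone rule and small $\sigma$, the pairs $(v_{i,z},\sigma r_i(z))$ form a monotone set. This follows from firm nonexpansiveness for equal indices and from the margin for distinct ones. Let $\mathcal A$ be a maximal monotone extension.

For a convex rule, Moreau's characterization of proximal operators, applied in the inner product of $W$, provides convex functions $h_i$ with $\xi_i(z)\in\partial h_i(e_i(z))$. Attach to $v_{i,z}$ the value $\sigma c_i+\sigma^2h_i(e_i(z))$ and the slope $\sigma\xi_i(z)$. These data satisfy the subgradient inequalities for equal indices. For distinct indices they do so when $\sigma$ is small, since the margin is of order $\sigma$ and the other terms are $O(\sigma^2)$. Let $h$ be the supremum of the associated affine functions.

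In both cases, (1) gives $\hat u(u_i+\sigma z)=u_i+\sigma e_i(z)$ for $\|z\|\le T$. For the other $z$, the error is at most $\sigma(\|e_i(0)\|+\kappa\|z\|)$. We let $\sigma\to0$, then $T\to\infty$, and then $\eta\to0$. ∎

## Appendix B. Proof of Theorem 2

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. The next lemma uses lamination, a standard device in the theory of microstructures (Müller, 1999).

**Lemma 6.** *For every $\eta>0$, there are smooth $b\colon\mathbb R^n\to\mathbb R^n$ and $f\colon\mathbb R^n\to\mathbb R$ with the following properties on $\mathbb B$:*

1. *$\|b\|\le3$ and $\|\nabla f\|\le\eta$;*
2. *$|\langle q,\nabla^2f\,q\rangle|\le\langle q,\nabla b\,q\rangle$ for all $q\in\mathbb R^n$;*
3. *$\max_i|\partial_i^2f|\ge n/2$ outside a set of measure at most $\eta$.*

**Proof.** For $k=1,\dots,n$, we construct a smooth field $w$ and smooth functions $t_1,\dots,t_n\ge0$ such that, on $\mathbb B$:

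- $t_1+\dots+t_k=k$, and $t_i=1$ for $i>k$;
- both $w$ and $\operatorname{sym}\nabla w-(\operatorname{diag}(t)-\mathrm{Id})$ are uniformly as small as we wish;
- one of $t_1,\dots,t_k$ equals $k$, outside a set of measure as small as we wish.

For $k=1$, take $w=0$ and all $t_i=1$. To pass from $k$ to $k+1$, choose a smooth periodic $\chi$ with $-k\le\chi'\le1$ and $\chi'\in\{-k,1\}$ outside a small fraction of the period. Add to $w$ the field
$$\frac1\lambda\sum_{i\le k}\frac{t_i(v)}{k}\,\chi\bigl(\lambda(v_i+v_{k+1})\bigr)\,(\mathbf e_i-\mathbf e_{k+1}).$$
With $\chi_i'=\chi'(\lambda(v_i+v_{k+1}))$, its symmetrized gradient is
$$\sum_{i\le k}\frac{t_i\chi_i'}{k}\bigl(\mathbf e_i\mathbf e_i^T-\mathbf e_{k+1}\mathbf e_{k+1}^T\bigr)+O(1/\lambda).$$
Accordingly, replace $t_{k+1}$ by $1-\sum_{i\le k}t_i\chi_i'/k$ and each $t_i$, $i\le k$, by $t_i(1+\chi_i'/k)$. The new values are nonnegative and sum to $k+1$. Wherever $t_i=k$ and $\chi_i'\in\{-k,1\}$, one of them equals $k+1$. A large $\lambda$ completes the step.

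At $k=n$, set $b(v)=2v+w(v)$. We can ensure that $\|b\|\le3$ and $\operatorname{sym}\nabla b\succeq\operatorname{diag}(t)+\frac12\mathrm{Id}$. Now choose a smooth periodic $\chi$ with $|\chi''|\le1$, with equality outside a small fraction of the period, and set
$$f(v)=\lambda^{-2}\sum_it_i(v)\chi(\lambda v_i).$$
Then $\nabla f=O(1/\lambda)$ and $\nabla^2f=\operatorname{diag}(t_i\chi''(\lambda v_i))+O(1/\lambda)$. All three properties hold for large $\lambda$. ∎

**The Signals:** Set $T=\sqrt{2\log G}$ and $\gamma=33\kappa^{2a}/n$. Apply Lemma 6 with an $\eta$ that is sufficiently small in terms of $H,n,G$, and $a$. In particular, we require $\gamma\eta\le1/5$ and $\eta<20^{-n}\operatorname{vol}(\mathbb B)$. For $v\in\mathbb B$ and $\zeta\in\mathbb R^n$, define
$$u(v)=\bigl(v_1/s_1,\dots,v_n/s_n,0,\dots,0,\gamma f(v)\bigr),\qquad\iota(\zeta)=(s_1\zeta_1,\dots,s_n\zeta_n,0,\dots,0).$$
Then $\langle\iota(\zeta),u(v)\rangle=\langle\zeta,v\rangle$ and $\|\iota(\zeta)\|_{H^{-2}}=\|\zeta\|$.

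**A Monotone Rule with Small Risk:** Let $\nu_v=\mathbf e_d-\gamma\,\iota(\nabla f(v))$, and let $\Pi_v$ be the projection onto the closed convex set $\operatorname{span}\{\mathbf e_j:n<j<d\}+[-T,T]\,\nu_v$. Define
$$r_v(z)=\gamma T\,\iota(b(v))+\Pi_v(z).$$
The map $e_v=\mathrm{Id}-r_v$ is firmly nonexpansive. To check (2), let $q=v'-v$, and let $\tau,\tau'\in[-T,T]$ be the coefficients of $\nu_v$ and $\nu_{v'}$ in $\Pi_v(z)$ and $\Pi_{v'}(z')$. Taylor's formula gives
$$\langle r_v(z)-r_{v'}(z'),u(v)-u(v')\rangle=\gamma\int_0^1\Bigl(T\langle q,\nabla b\,q\rangle-\bigl((1-t)\tau+t\tau'\bigr)\langle q,\nabla^2f\,q\rangle\Bigr)\,\mathrm dt,$$
with the derivatives evaluated at $v+tq$. This is nonnegative by Property 2.

As $\eta\to0$, the vectors $\nu_v$ tend uniformly to $\mathbf e_d$. Hence, the risk at every $u(v)$ is at most
$$\sum_{j\le n}s_j^{-2}+9\gamma^2T^2+\mathbb E(|Z_d|-T)_+^2+o(1).$$
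The first term is at most $1/G$, the second is $O(1/G)$ by the hypothesis on $n$, and the third is at most $e^{-T^2/2}=1/G$. By Proposition 1, $\mathcal E_{\rm PnP}\le C_0/G$ for every finitely supported prior on these signals.

**Every Convex Rule Has Large Risk:** We claim that there is a finite $F\subset\mathbb B$ such that every convex rule on $u(F)$ has risk greater than $1/100$ at some point. Suppose that this is false. For a finite $F\ni0$, take a convex rule with all risks at most $1/100$.

Fix $v\in F$ and a sign. By independence and Markov's inequality, the event
$$\pm Z_d\in[1,2],\qquad\sum_{j\le n}Z_j^2/s_j^2\le1$$
has probability greater than $0.06$. The event $\|e_v(Z)\|_{H^{-2}}>1/2$ has probability at most $0.04$. Evaluate (3) at a point $z$ that lies in the first event and outside the second. We obtain
$$c(v')\ge c(v)+\langle\zeta^\pm(v),v'-v\rangle+\gamma\,\tau^\pm(v)\bigl(f(v')-f(v)\bigr)\tag{4}$$
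for all $v,v'\in F$, where $\|\zeta^\pm(v)\|\le\frac32\kappa^{2a}$ and $\pm\tau^\pm(v)\in[\frac12,\frac52]$.

Inequality (4) implies that $c$ is $L$-Lipschitz with $L=2\kappa^{2a}$. After normalizing $c(0)=0$, all unknowns range over fixed compact sets. As $F$ is arbitrary, Tychonoff's theorem provides a solution of (4) on all of $\mathbb B$. A convex combination of the two inequalities (4) eliminates $f$. Thus, $c$ has a subgradient at every point and is convex.

We now use the contact-set argument of Alexandrov and Jensen (see Crandall et al., 1992, Lemma A.3). Let $\Omega$ be the compact set of all $v\in\mathbb B$ that maximize $c-2L\|\cdot-y\|^2$ over $\mathbb B$ for some $\|y\|\le1/4$. Comparison with the point $y$ gives $\|v-y\|\le1/2$, so $\|v\|\le3/4$. With $k_v=4L(v-y)$, we have
$$0\le c(v')-c(v)-\langle k_v,v'-v\rangle\le2L\|v'-v\|^2\qquad\text{for all }v'\in\mathbb B.\tag{5}$$
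The upper bound expresses maximality. It forces every subgradient at $v$ to equal $k_v$, which gives the lower bound.

For $v,v'\in\Omega$ and $\|q\|\le1/4$, three applications of (5) yield
$$\langle k_v-k_{v'},q\rangle\le2L\bigl(\|q\|^2+\|v-v'\|^2\bigr).$$
Taking $\|q\|=\|v-v'\|/6$ shows that $\|k_v-k_{v'}\|\le13L\|v-v'\|$. Hence, $v\mapsto v-k_v/(4L)$ is a 5-Lipschitz map from $\Omega$ onto the ball of radius $1/4$, and $\operatorname{vol}(\Omega)\ge20^{-n}\operatorname{vol}(\mathbb B)>\eta$.

By Property 3, there are $v\in\Omega$ and $i$ with $|\partial_i^2f(v)|\ge n/2$. Choose the sign in (4) to be that of $\partial_i^2f(v)$. Then (4) and (5) give
$$\bigl(\gamma n/4-o(1)\bigr)\varepsilon^2\le c(v+\varepsilon\mathbf e_i)+c(v-\varepsilon\mathbf e_i)-2c(v)\le4L\varepsilon^2$$
as $\varepsilon\to0$. Thus $\gamma n\le32\kappa^{2a}$, which contradicts the choice of $\gamma$ and proves the claim.

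**The Prior:** The convex rules on $u(F)$ form a convex set on which each risk is convex. Therefore, the vectors in $\mathbb R^F$ that dominate the risk vector of some convex rule form a convex set. By the claim, it is disjoint from $(-\infty,1/100]^F$. A separating hyperplane gives a probability vector on $F$ under which every convex rule has risk at least $1/100$. Its average with the uniform distribution has full support and, by Proposition 1, satisfies $\mathcal E_a\ge1/200$. ∎

## Appendix C. Proof of Theorem 3

Fix a monotone rule $(e_i)$ with residuals $r_i$. Set
$$\Lambda=H^{2(1+2a)/3},\qquad\rho^2=\sum_ip_i\,\mathbb E\|e_i(Z)\|^2_{\Lambda^{-1}}.$$
Since $\Lambda^{-1}\preceq\kappa^{4(1-a)/3}H^{-2}$, the number $\rho^2$ is at most $\kappa^{4(1-a)/3}$ times the risk of the rule. Moreover, $\Lambda^{-3}=W^{-1}H^{-2}W^{-1}$. By Proposition 1, it suffices to find a convex rule with
$$\sum_ip_i\,\mathbb E\|WZ-\xi_i(Z)\|^2_{\Lambda^{-3}}\le28(1+a\log\kappa)^2\rho^2.\tag{6}$$

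**A Gaussian Partition:** Let $S\sim\mathcal N(0,4\Lambda^2)$. There are numbers $c_i$ such that the polyhedra
$$K_i=\{s:\langle s,u_j-u_i\rangle\le c_j-c_i\text{ for all }j\}$$
satisfy $\mathbb P(S\in K_i)=p_i$. This is semi-discrete optimal transport (Aurenhammer et al., 1998). The $c_i$ minimize $\mathbb E\max_i(\langle S,u_i\rangle-c_i)+\sum_ip_ic_i$, which is coercive modulo constants. Let $J$ be the index of the cell that contains $S$, and let $\beta_i=\mathbb E[S\mid J=i]$.

For a diagonal matrix $0\prec\Gamma\preceq\Lambda$, write $S=\Theta+U$ with independent centered Gaussian vectors, where $U$ has covariance $2\Gamma^2$. The conditional covariance of $\Theta$ given $S$ is $2\Gamma^2-\Gamma^4\Lambda^{-2}\succeq\Gamma^2$. Hence, for any diagonal $0\preceq A\preceq\Gamma$, we can realize
$$\Theta=C_A+AZ,\qquad Z\text{ standard Gaussian and independent of }(S,C_A).\tag{7}$$
Define
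$$\psi_i(\theta)=-\log\mathbb P(\theta+U\in K_i),\qquad M_i=2\Gamma\,\nabla^2\psi_i\,\Gamma .$$
Differentiating the Gaussian density gives
$$m_i(\theta):=\mathbb E[S\mid\Theta=\theta,J=i]=\theta-2\Gamma^2\nabla\psi_i(\theta)\in K_i,\tag{8}$$
as well as $M_i(\theta)=\mathrm{Id}-\frac12\Gamma^{-1}\operatorname{Cov}(S\mid\Theta=\theta,J=i)\Gamma^{-1}$. A convolution of log-concave functions is log-concave, so $\psi_i$ is convex. Thus $0\preceq M_i\preceq\mathrm{Id}$.

We abbreviate $V=\nabla\psi_J(\Theta)$ and $M=M_J(\Theta)$. Two identities will be needed:
$$\mathbb E[VV^T]=\mathbb E\,\nabla^2\psi_J(\Theta),\qquad\mathbb E[V\mid J]=-\tfrac14\Lambda^{-2}\beta_J.\tag{9}$$
The first follows by differentiating $\sum_ie^{-\psi_i}=1$ twice. The second follows from (8) and $\mathbb E[U\mid S]=\frac12\Gamma^2\Lambda^{-2}S$. Note that $\mathbb E[V\mid J]$ does not depend on $\Gamma$.

**What Monotonicity Implies:** In every realization (7),
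$$\mathbb E\langle V,r_J(Z)\rangle\le0.\tag{10}$$
To see this, let $\nu_{ij}=(u_j-u_i)/\|u_j-u_i\|$ and $h_{ij}=\sup_z\langle r_i(z),\nu_{ij}\rangle$ for $i\neq j$. By (2), these numbers are finite and $h_{ij}+h_{ji}\le0$. Let $w_{ij}(\theta)=w_{ji}(\theta)\ge0$ be the $(d-1)$-dimensional integral of the density of $\theta+U$ over $K_i\cap K_j$. The divergence theorem gives
$$e^{-\psi_i}\nabla\psi_i=\sum_{j\ne i}w_{ij}\nu_{ij}.$$
Since $\mathbb P(J=i\mid\Theta)=e^{-\psi_i(\Theta)}$, the left side of (10) is at most $\mathbb E\sum_i\sum_{j\ne i}w_{ij}(\Theta)h_{ij}\le0$.

**Bias Estimate:** Take $A=\Gamma=\Lambda$. Gaussian integration by parts in $Z$ and (9) give
$$\mathbb E\langle V,Z\rangle=\mathbb E\operatorname{tr}\bigl(\Lambda\nabla^2\psi_J(\Theta)\bigr)=\mathbb E\|V\|_\Lambda^2.$$
By (10) and the Cauchy–Schwarz inequality, this is at most $\mathbb E\langle V,e_J(Z)\rangle\le\rho\,(\mathbb E\|V\|^2_\Lambda)^{1/2}$. Hence $\mathbb E\|V\|_\Lambda^2\le\rho^2$. Jensen's inequality and (9) yield
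$$\mathbb E\bigl\|\mathbb E[V\mid J]\bigr\|_\Lambda^2=\tfrac1{16}\,\mathbb E\|\beta_J\|^2_{\Lambda^{-3}}\le\rho^2,\tag{11}$$
which is then valid for every $\Gamma$.

**Variance Estimate:** Now take $\Gamma=\min(\Lambda,\lambda)$, where $\lambda>0$ and the minimum acts on the diagonal entries. We show that
$$\mathbb E\operatorname{tr}(\Lambda^{-1}M)\le12\rho^2.\tag{12}$$
With an independent standard Gaussian $Z'$, define
$$B_i(z)=\int_0^1\mathbb E\,\nabla e_i\bigl(tz+\sqrt{1-t^2}\,Z'\bigr)\,\mathrm dt .$$
Its operator norm is at most one because $e_i$ is 1-Lipschitz. If $e_i=\sum_{k\ge0}e_{i,k}$ is the Hermite expansion, then $B_i=\sum_{k\ge1}k^{-1}\nabla e_{i,k}$. This gives the standard covariance identity and bound
$$\mathbb E\langle\phi(Z),e_i(Z)-\mathbb Ee_i(Z)\rangle=\mathbb E\operatorname{tr}\bigl(B_i^T\nabla\phi\bigr)(Z),\qquad\mathbb E\|\Lambda^{-1/2}B_i(Z)\|_F^2\le\mathbb E\|e_i(Z)\|^2_{\Lambda^{-1}},$$
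for every Lipschitz map $\phi$. The identity also holds for $r_i$, with $\mathrm{Id}-B_i$ in place of $B_i$. Write $B=B_J(Z)$, so that $\mathbb E\|\Lambda^{-1/2}B\|_F^2\le\rho^2$.

Use (7) with $A=\Gamma$. Given $(J,C_\Gamma)$, the Jacobian of $V$ with respect to $Z$ is $\frac12\Gamma^{-1}M$. The covariance identity, (10), and (11) therefore imply
$$\tfrac12\,\mathbb E\operatorname{tr}\bigl((\mathrm{Id}-B)^T\Gamma^{-1}M\bigr)\le\mathbb E\bigl\langle\mathbb E[V\mid J],\mathbb E[e_J(Z)\mid J]\bigr\rangle\le\rho^2.\tag{13}$$
Split $\Gamma^{-1}=\lambda^{-1}\mathrm{Id}+\Delta$, where $\Delta=(\Lambda^{-1}-\lambda^{-1}\mathrm{Id})_+\preceq\Lambda^{-1}$. From $B^TB\preceq\mathrm{Id}$ and $M^2\preceq M$, we get
$$\operatorname{tr}\bigl((\mathrm{Id}-B)^TM\bigr)\ge\tfrac12\|(\mathrm{Id}-B)M^{1/2}\|_F^2,\qquad\operatorname{tr}(B^T\Delta M)\le\tfrac12\|\Lambda^{-1/2}B\|_F^2+\tfrac12\operatorname{tr}(\Delta M).$$
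Inserting both bounds into (13) gives
$$\lambda^{-1}\,\mathbb E\|(\mathrm{Id}-B)M^{1/2}\|_F^2+\mathbb E\operatorname{tr}(\Delta M)\le5\rho^2.\tag{14}$$
Finally, $\Lambda^{-1}=\Delta+\Delta'$ with $\Delta'=\min(\Lambda^{-1},\lambda^{-1})$. Writing $M^{1/2}=(\mathrm{Id}-B)M^{1/2}+BM^{1/2}$, we find
$$\operatorname{tr}(\Delta'M)\le2\lambda^{-1}\|(\mathrm{Id}-B)M^{1/2}\|_F^2+2\|\Lambda^{-1/2}B\|_F^2 .$$
Together with (14), this proves (12).

**One Scale:** Keep $\Gamma=\min(\Lambda,\lambda)$, and use (7) with $A_\lambda=\Gamma^2/\lambda\preceq\Gamma$. Define
$$\xi_i^\lambda(z)=\mathbb E\bigl[m_i(C_{A_\lambda}+A_\lambda z)\mid J=i\bigr].$$
By (8), this map takes its values in $K_i$ and satisfies $\mathbb E\,\xi_i^\lambda(Z)=\beta_i$. Its Jacobian is
$$\nabla\xi_i^\lambda(z)=A_\lambda-\lambda^{-1}\Gamma\bar M_i(z)\Gamma,\qquad\bar M_i(z)=\mathbb E\bigl[M_i(C_{A_\lambda}+A_\lambda z)\mid J=i\bigr].$$
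It is symmetric and lies between $0$ and $A_\lambda$. Because $\Gamma\preceq\Lambda$ and $\Gamma\preceq\lambda\,\mathrm{Id}$, we have
$$\|\lambda^{-1}\Lambda^{-3/2}\Gamma\bar M_i\Gamma\|_F^2\le\operatorname{tr}(\Lambda^{-1}\bar M_i).$$
The Gaussian Poincaré inequality, (11), and (12) now give
$$\sum_ip_i\,\mathbb E\|A_\lambda Z-\xi_i^\lambda(Z)\|^2_{\Lambda^{-3}}\le\mathbb E\|\beta_J\|^2_{\Lambda^{-3}}+\mathbb E\operatorname{tr}(\Lambda^{-1}M)\le28\rho^2.\tag{15}$$
For $a=0$, the choice $\lambda=1$ already proves (6), since $A_1=\mathrm{Id}=W$.

**Summing the Scales:** In general, $W=(\Lambda^2)^{\vartheta}$ with $\vartheta=3a/(2+4a)\in[0,1/2]$. Let $1=\lambda_1<\lambda_2<\cdots$ be the distinct diagonal entries of $\Lambda$. Let $\ell$ be the piecewise-linear interpolant of $t\mapsto\min(t,t^\vartheta)$ at $0,\lambda_1^2,\lambda_2^2,\dots$, extended as a constant after the last node. It is concave and nondecreasing, so
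$$\ell(t)=\sum_k\omega_k\frac{\min(t,\lambda_k^2)}{\lambda_k}\quad\text{with }\omega_k\ge0,\qquad\text{and hence}\qquad W=\sum_k\omega_kA_{\lambda_k}.$$
Moreover, $\ell(t)\le\min(t,\sqrt t,\kappa^{2a})$. As $\int_0^\infty\min(t,\lambda^2)\,t^{-3/2}\,\mathrm dt=4\lambda$, we obtain
$$\omega:=\sum_k\omega_k=\frac14\int_0^\infty\ell(t)\,t^{-3/2}\,\mathrm dt\le1+a\log\kappa .$$

Set $\xi_i=\sum_k\omega_k\xi_i^{\lambda_k}$. Its Jacobian is symmetric and lies between $0$ and $W$. Its values lie in $\omega K_i$, so (3) holds with the numbers $\omega c_i$. Thus, $(\mathrm{Id}-W^{-1}\xi_i)$ is a convex rule. Minkowski's inequality and (15) give (6). ∎

## Appendix D. Proof of Proposition 5

We use only the first and last coordinates. PnP can return zero in the others. For convex regularization, we average the two relevant outputs over the noise in the other coordinates. This does not increase the error, and it yields a 1-Lipschitz gradient of a convex function, that is, a proximal operator. We may thus assume that $H=\operatorname{diag}(\kappa,1)$.

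For $k\in\{2,3\}$, set
$$q_k=(k-1/k)\bigl(1,\sqrt{k^2-1}\bigr),\qquad y_k=q_k+k\mathbf e_1,$$
so that $\|q_k\|=k\langle\mathbf e_1,q_k\rangle$.

**Rigidity:** No proximal operator $P=\operatorname{prox}_h$ vanishes on the unit disc and satisfies $P(y_k)_2=(y_k)_2$ for both $k$. Suppose that one does, and normalize $h(0)=0$. Then $h\ge\|\cdot\|$, and $q=P(y_k)$ obeys
$$\|q\|\le h(q)\le\langle y_k-q,q\rangle .$$
On the line with second coordinate $(y_k)_2$, the function $q\mapsto\langle y_k-q,q\rangle-\|q\|$ is strictly concave. Its value and its derivative vanish at $q_k$. Hence $P(y_k)=q_k$ and $h(q_k)=k\langle\mathbf e_1,q_k\rangle$. The subgradient $3\mathbf e_1$ at $q_3$ then gives $h(q_2)\ge3\langle\mathbf e_1,q_2\rangle$, a contradiction.

By compactness, there is a universal $\delta\in(0,1)$ such that every proximal operator violates at least one of the conditions
$$\sup_{\|y\|\le1-\delta}\|P(y)\|\le\delta,\qquad|P(y_k)_2-(y_k)_2|\le\delta\quad(k=2,3).\tag{16}$$

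**Comparison of the Errors:** Let $HX$ equal each $y_k$ with probability $\varepsilon=\exp\bigl(-(1-\delta/2)^2/(2\sigma^2)\bigr)$, and $0$ otherwise. We let $\sigma\to0$ with $\kappa$ fixed.

If the first condition in (16) fails, then $\|P\|\ge3\delta/4$ on a disc of radius $\delta/4$ contained in $\{\|y\|\le1-3\delta/4\}$. The probability that $\sigma Z$ falls in this disc, divided by $\varepsilon$, tends to infinity uniformly over its position. If the second condition fails, the signal $y_k$ contributes an error of at least $\varepsilon(\delta-\sqrt2\sigma)^2$. For small $\sigma$, every convex regularizer therefore has mean-squared error at least $\delta^2\varepsilon/4$.

For small $\eta>0$, the pairs $(0,\xi)$ with $\|\xi\|\le1-\delta/4$ and $(q_k,\xi)$ with $\|\xi-k\mathbf e_1\|\le\eta$ form a monotone set. This follows from $k\langle\mathbf e_1,q_k\rangle=\|q_k\|$ and $\langle\mathbf e_1,q_3-q_2\rangle>0$. The resolvent of a maximal monotone extension vanishes for $\|y\|\le1-\delta/4$ and equals $q_k$ for $\|y-y_k\|\le\eta$. Its mean-squared error is $13\varepsilon/\kappa^2+o(\varepsilon)$. For small $\sigma$, the ratio of the two errors is at least $\delta^2\kappa^2/56$. ∎
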